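\documentclass[12pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\VaR}{\operatorname{\mathtt{VaR}}}
\newcommand{\ES}{\operatorname{\mathtt{ES}}}
\newcommand{\PELVE}{\operatorname{\mathtt{PELVE}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vare}{\varepsilon}
\newcommand{\oF}{\overline F}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

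\begin{document}

\begin{center}
{\bfseries\Large Short proofs for the probability equivalent level of\\[1mm]
Value at Risk and higher-order Expected Shortfalls}

\vspace*{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give short, self-contained proofs of the three theorems of Barczy, Ned\'enyi and S\"ut\H{o} on the probability equivalent level of Value at Risk and $n^{\mathrm{th}}$-order Expected Shortfall ($\PELVE_n$).
For integrable risks, we prove scale-location invariance, ordering under increasing concave and strictly increasing convex maps, and bounds for comonotonic convex combinations, without assuming that $\PELVE_n$ is finite.
We prove continuity along uniformly integrable, weakly convergent sequences under the original conditions: the quantile function of the limit is continuous at the relevant level and not constant above it, and its value there exceeds the $n^{\mathrm{th}}$-order Expected Shortfall at level $0$.
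Finally, for a non-negative regularly varying random variable with index $\alpha>1$, we show that $\PELVE_n$ tends to $\prod_{k=1}^n(k\alpha/(k\alpha-1))^\alpha$ as the level tends to $0$.
The original theorem is the case of $n=2$ and a continuous quantile function.
The proofs use no dual representation, no continuity of the Expected Shortfall in its level, and no theorem on regular variation.
\end{abstract}

\section{Introduction}

The Basel Committee's Fundamental Review of the Trading Book bases market risk capital on the Expected Shortfall ($\ES$) at level $0.975$, where the earlier rules used the Value at Risk ($\VaR$) at level $0.99$.
Whether this change raises the capital depends on the distribution of the loss.

To quantify the comparison, Li and Wang \cite{LiWan} introduced $\PELVE$, the factor by which the tail probability must be enlarged so that $\ES$ no longer exceeds the original $\VaR$.
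Fiori and Rosazza Gianin \cite{FioGia} extended the notion to distortion risk measures.
Barczy, Ned\'enyi and S\"ut\H{o} \cite{BNS} studied the version $\PELVE_n$ built on the $n^{\mathrm{th}}$-order Expected Shortfall.
Later work treats calibration (Assa et al.\ \cite{AssLinWan}) and markets with several insurers (Laudag\'e and Sass \cite{LauSas}).

The paper \cite{BNS} contains three theorems: Theorem 2.4 on invariance, ordering and comonotonic sums, Theorem 3.1 on convergence, and Theorem 6.3 on regularly varying distributions.
None is singled out there as the main one, so we give simpler proofs of all three, each at its full strength.
The original proofs identify $\PELVE_n$ as a root of an equation.
This requires the continuity of $\ES$ in its level and a separate treatment of infinite values.
We never solve that equation, and only follow the sign of the difference of its two sides.

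Throughout, $\NN$ is the set of positive integers and $L^1$ is the set of integrable random variables.
We write $F_X(x):=\PP(X\leq x)$ and $\oF_X:=1-F_X$, and $\distr$ stands for convergence in distribution.
The words increasing and decreasing are meant in the weak sense, and $\inf\emptyset:=\infty$.

We start with the two risk measures; the second is due to Fuchs et al.\ \cite{FucSchSch}.

\begin{Def}
For a random variable $X$ and $p\in(0,1)$, put $\VaR_X(p):=\inf\{x\in\RR: F_X(x)\geq p\}$.
For $X\in L^1$, $n\in\NN$ and $p\in[0,1)$, put
\[
 \ES_{X,n}(p):=\frac{n}{1-p}\int_p^1\left(\frac{s-p}{1-p}\right)^{n-1}\VaR_X(s)\,\dd s .
\]
\end{Def}

It is convenient to index quantiles by tail probabilities, so let $q_X(u):=\VaR_X(1-u)$, $u\in(0,1)$.
This function is decreasing, and the right-continuity of $F_X$ gives
\begin{equation}\label{inverse}
 q_X(u)>x \quad\Longleftrightarrow\quad u<\oF_X(x),\qquad u\in(0,1),\ x\in\RR.
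\end{equation}
In particular, under Lebesgue measure on $(0,1)$, the function $q_X$ has the same law as $X$.

Next comes the object of study, see \cite[Definition 1.6]{BNS}. For $n=1$ it is $\PELVE$.

\begin{Def}
For $X\in L^1$, $n\in\NN$ and $\vare\in(0,1)$, the $\PELVE_n$ of $X$ at level $\vare$ is
\[
 \Pi_{\vare,n}(X):=\inf\big\{c\in[1,1/\vare]: \ES_{X,n}(1-c\vare)\leq\VaR_X(1-\vare)\big\}.
\]
\end{Def}

The three theorems of \cite{BNS} are modelled on Theorems 1--3 of Li and Wang \cite{LiWan}, and the first is a special case of Proposition 5 of Fiori and Rosazza Gianin \cite{FioGia}.
We quote these two papers following the account in \cite{BNS}, and our comparisons of proofs refer to \cite{BNS}.

The tools below are classical, and our contribution is to show that they suffice.
Formula \eqref{beta} is a rescaling of the integral in \cite[Remark 1.7]{BNS}; El Methni and Stupfler \cite{ElMStu} use this form for general distortions.
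Jensen's inequality already appears in the proof of \cite[Theorem 2.4]{BNS}, inside a dual representation.
Applying it directly to transformed quantiles goes back to van Zwet \cite{Zwe}.
Trapping the sign change of a monotone function between two points is standard (see van der Vaart \cite[Lemma 5.10]{Vaa}), and it is also the last step in the proof of \cite[Theorem 6.3]{BNS}.
For continuous $F_X$ and $c=1$, the limit \eqref{ratio} is an instance of a result of Zhu and Li \cite{ZhuLi} on tail distortion risk measures; see also Yang \cite{Yan}.
The estimate \eqref{doubling} is a crude form of Potter's bounds \cite[Theorem 1.5.6]{BinGolTeu}.
None of these results is assumed here.

Section \ref{Sec_basic} sets up the sign criterion and proves the first theorem.
Sections \ref{Sec_conv} and \ref{Sec_reg} apply the criterion to convergence in distribution and to regularly varying distributions.
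Appendix \ref{App} proves two standard facts on quantiles.
Beyond basic calculus and integration, we take for granted only Jensen's inequality and the convergence theorems of Lebesgue and Vitali.

\section{Basic properties of $\PELVE_n$}\label{Sec_basic}

From now on, $n\in\NN$ is fixed and $B$ is an auxiliary random variable with the Beta density $n(1-u)^{n-1}$, $u\in(0,1)$.
For $X\in L^1$ and $t\in(0,1]$, the substitution $s=1-tu$ gives
\begin{equation}\label{beta}
 \ES_{X,n}(1-t)=\EE q_X(tB).
\end{equation}
The expectation is finite, since $q_X$ is integrable and the density of $tB$ is at most $n/t$.
Given $\vare\in(0,1)$, which we suppress in the notation, define
\[
 \Delta_X(c):=\EE q_X(c\vare B)-q_X(\vare),\qquad
 A_X:=\{c\in[1,1/\vare]:\Delta_X(c)\leq0\}.
\]
Then $\Pi_{\vare,n}(X)=\inf A_X$.
Since $q_X$ is decreasing, so is $\Delta_X$ on $[1,1/\vare]$.
Hence $A_X$ is either empty or an interval ending at, and containing, $1/\vare$.
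This gives the sign criterion: for $c\in[1,1/\vare]$,
\begin{equation}\label{sign}
 \Delta_X(c)\leq0\ \Longrightarrow\ \Pi_{\vare,n}(X)\leq c,
 \qquad\quad
 \Delta_X(c)>0\ \Longrightarrow\ \Pi_{\vare,n}(X)\geq c.
\end{equation}

The next result contains Theorem 2.4 of Barczy et al.\ \cite{BNS}.

\begin{Thm}\label{Thm_basic}
Let $X\in L^1$, $n\in\NN$ and $\vare\in(0,1)$.
Let $f,g:\RR\to\RR$ be increasing functions with $f(X),g(X)\in L^1$.
The following relations hold in $[1,\infty]$.
\begin{itemize}
 \item[(i)] If $\lambda>0$ and $a\in\RR$, then $\Pi_{\vare,n}(\lambda X+a)=\Pi_{\vare,n}(X)$.
 \item[(ii)] If $f$ is concave, then $\Pi_{\vare,n}(f(X))\leq\Pi_{\vare,n}(X)$.
 \item[(iii)] If $g$ is convex and strictly increasing, then $\Pi_{\vare,n}(X)\leq\Pi_{\vare,n}(g(X))$.
 \item[(iv)] If $\lambda\in[0,1]$ and $Y:=\lambda f(X)+(1-\lambda)g(X)$, then
 \[
  \min\{\Pi_{\vare,n}(f(X)),\Pi_{\vare,n}(g(X))\}\leq\Pi_{\vare,n}(Y)
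  \leq\max\{\Pi_{\vare,n}(f(X)),\Pi_{\vare,n}(g(X))\}.
 \]
\end{itemize}
\end{Thm}

\noindent{\bf Proof.}
Write $q:=q_X$.
Concave and convex functions on $\RR$ are continuous, so Lemma \ref{Lem_transform} gives $q_{f(X)}=f\circ q$ in (ii) and $q_{g(X)}=g\circ q$ in (iii).

(ii). If $c\in A_X$, then, by Jensen's inequality,
\[
 \EE f(q(c\vare B))\leq f(\EE q(c\vare B))\leq f(q(\vare)).
\]
Thus $A_X\subseteq A_{f(X)}$.

(iii). If $c\in A_{g(X)}$, then, by Jensen's inequality,
\[
 g(\EE q(c\vare B))\leq\EE g(q(c\vare B))\leq g(q(\vare)).
\]
As $g$ is strictly increasing, $c\in A_X$. Thus $A_{g(X)}\subseteq A_X$.

(i). Both (ii) and (iii) apply to the map $x\mapsto\lambda x+a$.

(iv). By Lemma \ref{Lem_transform}, $\Delta_Y=\lambda\Delta_{f(X)}+(1-\lambda)\Delta_{g(X)}$, and so
\[
 A_{f(X)}\cap A_{g(X)}\subseteq A_Y\subseteq A_{f(X)}\cup A_{g(X)}.
\]
Each of $A_{f(X)}$ and $A_{g(X)}$ is empty or an interval ending at and containing $1/\vare$, so one contains the other.
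Hence their intersection and union are these two sets in some order, and taking infima gives (iv).
\proofend

\begin{Rem}
(i). Two hypotheses of \cite[Theorem 2.4]{BNS} were not needed: the inequality $\ES_{X,n}(0)\leq\VaR_X(1-\vare)$, and the condition in (iii) that $g$ maps onto $\RR$.
For instance, (iii) applies with $g=\exp$, which compares normal and lognormal risks.

(ii). The proof used about $B$ only that it takes values in $(0,1)$ and that the expectations involved are finite.
Taking the distortion function as the distribution function of $B$, it applies unchanged to the distorted $\PELVE$ of \cite{FioGia}, whenever the premia involved are finite.
\proofend
\end{Rem}

\section{Convergence properties of $\PELVE_n$}\label{Sec_conv}

The following is Theorem 3.1 of Barczy et al.\ \cite{BNS}.
With \eqref{sign}, pointwise convergence of the functions $\Delta_{X_m}$ is enough, so neither uniform convergence nor subsequences are needed.

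\begin{Thm}\label{Thm_conv}
Let $n\in\NN$, $\vare\in(0,1)$ and $X,X_1,X_2,\ldots\in L^1$. Assume that
\begin{itemize}
 \item[(i)] $\ES_{X,n}(0)<\VaR_X(1-\vare)$,
 \item[(ii)] $\VaR_X$ is continuous at $1-\vare$ and not constant on $[1-\vare,1)$,
 \item[(iii)] $X_m\distr X$ as $m\to\infty$,
 \item[(iv)] the sequence $(X_m)_{m\in\NN}$ is uniformly integrable.
\end{itemize}
Then $\lim_{m\to\infty}\Pi_{\vare,n}(X_m)=\Pi_{\vare,n}(X)$.
\end{Thm}

\noindent{\bf Proof.}
Write $q:=q_X$ and $q_m:=q_{X_m}$.
By Lemma \ref{Lem_quantile_conv}, $q_m\to q$ at $\vare$ and almost everywhere.
Since $q_m$ has the law of $X_m$, the sequence $(q_m)$ is uniformly integrable on $(0,1)$.
By Vitali's theorem, such a sequence converges in mean as soon as it converges almost everywhere.
Hence, for every $c\in[1,1/\vare]$,
\begin{equation}\label{pointwise}
 |\Delta_{X_m}(c)-\Delta_X(c)|\leq\frac{n}{\vare}\int_0^1|q_m(u)-q(u)|\,\dd u+|q_m(\vare)-q(\vare)|\to0.
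\end{equation}

Next, we show that $\Delta_X$ is strictly decreasing.
Put $s:=\oF_X(q(\vare))$.
By (ii), $q(u)>q(\vare)$ for some $u\in(0,\vare)$, so \eqref{inverse} gives $0<s\leq\vare$.
If $1\leq c<d\leq1/\vare$, then the event $\{c\vare B<s\leq d\vare B\}$ has positive probability.
On this event $q(c\vare B)>q(\vare)\geq q(d\vare B)$ by \eqref{inverse}, while $q(c\vare B)\geq q(d\vare B)$ always.
Thus $\Delta_X(c)>\Delta_X(d)$.

Condition (i) says that $\Delta_X(1/\vare)<0$.
So $\pi:=\Pi_{\vare,n}(X)$ lies in $[1,1/\vare]$, and by \eqref{pointwise} so does $\Pi_{\vare,n}(X_m)$ for large $m$.
We have $\Delta_X(c)>0$ for $c\in[1,\pi)$ and, by strict monotonicity, $\Delta_X(c)<0$ for $c\in(\pi,1/\vare]$.
By \eqref{pointwise} and \eqref{sign}, for large $m$ we get $\Pi_{\vare,n}(X_m)\geq c$ in the first case and $\Pi_{\vare,n}(X_m)\leq c$ in the second.
Hence $\Pi_{\vare,n}(X_m)\to\pi$.
\proofend

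\section{$\PELVE_n$ of regularly varying distributions}\label{Sec_reg}

We need only the definition of regular variation.

\begin{Def}
A random variable $X\geq0$ is regularly varying with index $\alpha$ if $\oF_X$ is positive on $(0,\infty)$ and $\oF_X(xy)/\oF_X(x)\to y^{-\alpha}$ as $x\to\infty$, for every $y>0$.
\end{Def}

Theorem 6.3 of Barczy et al.\ \cite{BNS} is the next result for $n=2$, with the extra hypothesis that $\VaR_X$ is continuous.
The proof there passes to the quantile function by the inversion theorem for regularly varying functions, and then applies Karamata's theorem twice.
We stay with $\oF_X$ and use dominated convergence once.

\begin{Thm}\label{Thm_reg}
Let $X\geq0$ be regularly varying with index $\alpha>1$, and let $n\in\NN$. Then $X\in L^1$ and
\[
 \lim_{\vare\downarrow0}\Pi_{\vare,n}(X)=K:=\prod_{k=1}^n\left(\frac{k\alpha}{k\alpha-1}\right)^\alpha .
\]
In particular, for $n=2$ the limit is $\big(2\alpha^2/((\alpha-1)(2\alpha-1))\big)^\alpha$.
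\end{Thm}

\noindent{\bf Proof.}
Write $\oF:=\oF_X$ and fix $r\in(2^{-\alpha},1/2)$.
There is $x_0>0$ such that $\oF(2x)\leq r\oF(x)$ for $x\geq x_0$.
By iteration and monotonicity,
\begin{equation}\label{doubling}
 \frac{\oF(xy)}{\oF(x)}\leq\psi(y):=r^{\lfloor\log_2y\rfloor},\qquad x\geq x_0,\ y\geq1.
\end{equation}
Here $\int_1^\infty\psi(y)\,\dd y=\sum_{k\geq0}(2r)^k<\infty$. In particular, $X\in L^1$.

Put $x_\vare:=q_X(\vare)$.
Since $\oF>0$, \eqref{inverse} shows that $x_\vare\to\infty$ as $\vare\downarrow0$, so we may assume $x_\vare\geq x_0$.
It also gives $\oF(x_\vare)\leq\vare<\oF(ax_\vare)$ for $a\in(0,1)$.
Dividing by $\oF(x_\vare)$, and letting $\vare\downarrow0$ and then $a\uparrow1$, we get $\vare/\oF(x_\vare)\to1$.
Therefore
\[
 R_\vare(y):=\frac{\oF(x_\vare y)}{\vare}\to y^{-\alpha}\quad\text{for $y>0$},
 \qquad\text{and}\qquad R_\vare(y)\leq\psi(y)\quad\text{for $y\geq1$}.
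\]

Fix $c\geq1$ and let $\vare\leq1/c$.
By \eqref{inverse}, the non-negative random variable $q_X(c\vare B)/x_\vare$ exceeds $y$ exactly when $cB<R_\vare(y)$.
So \eqref{beta} yields
\begin{equation}\label{ratio}
 \frac{\ES_{X,n}(1-c\vare)}{\VaR_X(1-\vare)}
 =\int_0^\infty\PP(cB<R_\vare(y))\,\dd y
 \ \longrightarrow\ \int_0^\infty\PP(cB<y^{-\alpha})\,\dd y
\end{equation}
as $\vare\downarrow0$.
Indeed, $cB$ has a density bounded by $n$, so the integrand converges pointwise and is dominated by $1$ on $(0,1)$ and by $n\psi$ on $[1,\infty)$.
The last integral equals
\[
 \EE\big((cB)^{-1/\alpha}\big)
 =c^{-1/\alpha}\,\frac{n!\,\Gamma(1-1/\alpha)}{\Gamma(n+1-1/\alpha)}
 =\left(\frac{K}{c}\right)^{1/\alpha},
\]
by Euler's Beta integral.

Note that $K>1$.
If $1\leq c<K<d$, then \eqref{ratio} shows that $\Delta_X(c)>0>\Delta_X(d)$ for all small $\vare$.
By \eqref{sign}, $c\leq\Pi_{\vare,n}(X)\leq d$ for these $\vare$.
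Let $c\uparrow K$ and $d\downarrow K$.
\proofend

\begin{Rem}
For a Pareto distribution with index $\alpha>1$, the function $q_X(u)$ is proportional to $u^{-1/\alpha}$.
By \eqref{beta}, the ratio in \eqref{ratio} then equals $(K/c)^{1/\alpha}$ exactly, so $\Pi_{\vare,n}(X)=K$ for $\vare\leq1/K$.
This is a product form of the value obtained from an alternating binomial sum in \cite[Example 4.4]{BNS}.
\proofend
\end{Rem}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Two properties of quantile functions}\label{App}

Both lemmas are well known; see Dhaene et al.\ \cite{Dha} and van der Vaart \cite[Lemma 21.2]{Vaa}, respectively.
We prove them so that no step above rests on a citation.

\begin{Lem}\label{Lem_transform}
For a random variable $X$ and an increasing function $h:\RR\to\RR$,
\begin{equation}\label{transform}
 q_{h(X)}(u)=\lim_{v\downarrow u}h(q_X(v)),\qquad u\in(0,1).
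\end{equation}
Consequently, $q_{h(X)}=h\circ q_X$ if $h$ is also continuous, and
$q_{\lambda f(X)+(1-\lambda)g(X)}=\lambda q_{f(X)}+(1-\lambda)q_{g(X)}$
for all increasing $f,g:\RR\to\RR$ and $\lambda\in[0,1]$.
\end{Lem}

\noindent{\bf Proof.}
The function $h\circ q_X$ is decreasing and has the law of $h(X)$.
So, for $x\in\RR$, the set $\{v: h(q_X(v))>x\}$ is an initial segment of $(0,1)$ of length $\oF_{h(X)}(x)$.
The limit in \eqref{transform} exceeds $x$ exactly when this segment meets $(u,1)$, that is, when $u<\oF_{h(X)}(x)$.
By \eqref{inverse}, this proves \eqref{transform}.
Taking $h(x)=x$ shows that $q_X$ is right-continuous, which gives the first consequence.
The second holds because the limit is linear in $h$.
\proofend

\begin{Lem}\label{Lem_quantile_conv}
If $X_m\distr X$, then $q_{X_m}(u)\to q_X(u)$ at every continuity point $u$ of $q_X$, and hence for all but countably many $u\in(0,1)$.
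\end{Lem}

\noindent{\bf Proof.}
Take continuity points $x,y$ of $F_X$ with $x<q_X(u)<y$; they can be chosen arbitrarily close to $q_X(u)$.
By continuity, $q_X(v)\leq y$ for some $v<u$, so \eqref{inverse} gives $\oF_X(y)<u<\oF_X(x)$.
For large $m$, the same strict inequalities hold for $X_m$, and then $x<q_{X_m}(u)\leq y$ by \eqref{inverse}.
\proofend

\end{document}
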